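\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\newcommand{\dg}{^\dagger}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\tl}[1]{\tilde{#1}}
\newcommand{\dl}{\delta}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\RP}{\mathcal{RP}}

\begin{document}

\title{Short Proofs of the Characterization and Parameterization of Retrofit Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives short proofs of the two main theorems of Sasahara, Ishizaki, and Imura on retrofit controllers.
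Such a controller is attached to one subsystem of a linear network, and it must preserve internal stability for every environment with which the network was stable beforehand.
The subsystem is finite-dimensional, strictly proper, and possibly unstable.
The first theorem presupposes that one such environment exists.
It characterizes all retrofit controllers by the stability of one transfer matrix and a linear constraint on it.
The existing proof uses the Youla parameterization of the environments, a determinant identity, the Nyquist criterion, and the converse small-gain construction.
We obtain both implications from one resolvent identity instead: sufficiency by substitution, and necessity by evaluation at one positive real number.
The second theorem parameterizes the output-rectifying retrofit controllers, and we prove it by block elimination.
After the outputs are reordered, its transfer-matrix form holds without the original assumption on relative degrees.
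Under that assumption, one further calculation recovers the original state-space formulas.
\end{abstract}

\begin{IEEEkeywords}
Distributed design, internal stability, network systems, retrofit control.
\end{IEEEkeywords}

\section{Introduction}

Large networks such as power grids are upgraded one part at a time, often by operators who have a model of their own part only.
Controller synthesis under this restriction is known as distributed design~\cite{Langbort}.
Retrofit control~\cite{Retrofit,Modularity} approaches it by lumping everything outside the operator's subsystem into an unknown environment.
All that is known of the environment is that the network is currently stable, and the added controller has to keep it so.

For stable subsystems, Ishizaki \emph{et al.}~\cite{Modularity} characterized these controllers by a linear constraint on the Youla parameter; they discuss unstable subsystems in an appendix.
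Sasahara, Ishizaki, and Imura~\cite{Source} established two main results for strictly proper, possibly unstable subsystems:
\begin{itemize}
\item a characterization of all retrofit controllers, stated through a doubly coprime factorization~\cite[Theorem~1]{Source};
\item a parameterization of the output-rectifying ones, under an assumption on relative degrees~\cite[Theorem~3]{Source}.
\end{itemize}
The second result is also the subject of their journal article~\cite{Journal}.
Our comparisons of proofs refer to the text of~\cite{Source} and to the outline in the body of~\cite{Modularity}.

The objective of this note is to prove both results by elementary matrix algebra.
For the characterization, we compare the closed loops produced by two environments.
Their difference satisfies a resolvent identity, from which each implication follows in a few lines.
The reference environment may be any one that makes the network stable, and coprime factors appear only when we specialize to the reference used in~\cite{Source}.
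For the parameterization, we eliminate one block of columns of the controller.
This requires no realization of an inverse system, and relative degrees are needed only for the state-space formulas.

Several ingredients are borrowed.
The reduction to one closed-loop map, and the observation that the constraint cuts off repeated passages through the environment, are in~\cite{Modularity,Source}.
Centering the analysis at a reference environment appears in~\cite{Source,Approx}.
Using a closed-loop map as an affine coordinate goes back to Zames~\cite{Zames} and underlies the input-output parameterization~\cite{Furieri}.
Destabilizing by a perturbation that makes a return difference singular is the idea of the converse small-gain theorem~\cite[Theorem~9.1]{Zhou}.
Our elimination follows the pattern of~\cite[Lemma~1]{Modularity}, where the interconnection signal is measured.
The contribution is the shorter route, and none of these results is invoked in the proofs.

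Sec.~\ref{sec:pre} fixes the notation, and Sec.~\ref{sec:review} recalls the setting and the existing results.
The characterization is proved in Sec.~\ref{sec:cha} and the parameterization in Sec.~\ref{sec:par}.
Sec.~\ref{sec:conc} concludes.

\section{Mathematical Preliminaries}
\label{sec:pre}

{\it Notation:}
Transfer matrices are real rational.
The proper ones form the set $\RP$.
Those in $\RP$ without poles in ${\rm Re}\,s\geq 0$ are called stable and form the set $\RH$.
Vertical stacking is written $\col(\cdot)$, and block-diagonal stacking $\diag(\cdot)$.
The degree of a nonzero rational function is that of its numerator minus that of its denominator.
Matrices with no rows or no columns are allowed.
If $X$ is square and strictly proper, then $I-X$ has a proper inverse, so all feedback loops below are well posed.

{\it Coprime Factorization:}
A doubly coprime factorization of $H\in\RP$ consists of stable matrices such that $H=N_{\rm r}M_{\rm r}^{-1}=M_{\rm l}^{-1}N_{\rm l}$ and
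\[
\begin{bmatrix} V_{\rm l} & -U_{\rm l}\\ -N_{\rm l} & M_{\rm l}\end{bmatrix}
\begin{bmatrix} M_{\rm r} & U_{\rm r}\\ N_{\rm r} & V_{\rm r}\end{bmatrix}=I.
\]
We use only the consequences
\begin{equation}\label{eq:bez}
M_{\rm l}H=N_{\rm l},\qquad V_{\rm r}-HU_{\rm r}=M_{\rm l}^{-1}.
\end{equation}

\section{Review of Retrofit Control}
\label{sec:review}

\subsection{Definition of Retrofit Controllers}

As in~\cite{Source}, the subsystem is
\begin{equation}\label{eq:ss}
\dot{x}=Ax+Lv+Bu,\qquad w=\Gamma x,\qquad y=Cx,
\end{equation}
with $x\in\mathbb{R}^n$, $v\in\mathbb{R}^m$, and $y\in\mathbb{R}^p$.
Its transfer matrix
\[
G=\begin{bmatrix} G_{wv} & G_{wu}\\ G_{yv} & G_{yu}\end{bmatrix}
\]
is strictly proper.
An environment $\ol{G}\in\RP$ and a controller $K\in\RP$ are connected to it by
\begin{equation}\label{eq:loop}
\begin{gathered}
\col(w,y)=G\col(v,u)+\col(\dl_w,\dl_y),\\
v=\ol{G}w+\dl_v,\qquad u=Ky+\dl_u .
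\end{gathered}
\end{equation}
This system is \emph{internally stable} if the map from $(\dl_u,\dl_y,\dl_v,\dl_w)$ to $(u,y,v,w)$ is stable.
The environment is \emph{admissible} if~\eqref{eq:loop} is internally stable for $K=0$.

\begin{defin}
A controller $K$ is a \emph{retrofit controller} if~\eqref{eq:loop} is internally stable for every admissible environment.
\end{defin}

\begin{defin}\label{def:out}
A controller $K$ is an \emph{output-rectifying retrofit controller} if $KG_{yv}=0$ and $Q:=(I-KG_{yu})^{-1}K$ is stable.
\end{defin}

The standing premise of~\cite{Source} is that the network is stable before $K$ is added.
We record it as follows.

\begin{assum}\label{assum:ex}
At least one environment is admissible.
\end{assum}

Without this premise, every controller would vacuously be a retrofit controller.

\subsection{Existing Characterization and Parameterization}

Take a doubly coprime factorization of $G_{wv}$ and put
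\begin{equation}\label{eq:Qsrc}
\tl{G}_{yu}=G_{yu}+G_{yv}U_{\rm r}M_{\rm l}G_{wu},\quad
\tl{Q}=(I-K\tl{G}_{yu})^{-1}K.
\end{equation}
Theorem~1 of~\cite{Source} states that $K$ is a retrofit controller exactly when
\begin{equation}\label{eq:cond}
\tl{Q}\in\RH,\qquad G_{wu}\tl{Q}G_{yv}=0.
\end{equation}
Its proof writes every admissible environment in terms of a Youla parameter.
Sufficiency is obtained by inverting a nilpotent loop, with the help of stability properties of the coprime factors.
Necessity combines Sylvester's determinant identity, the Nyquist criterion, and the interpolation on the imaginary axis from the proof of the small-gain theorem.

Theorem~3 of~\cite{Source} factors every output-rectifying retrofit controller into a fixed rectifier and an internal controller.
Its proof realizes a left inverse of $G_{yv}$ in a normal form, describes the solutions of $KG_{yv}=0$ by a dimension argument, and derives two reduced models by separate state-space calculations.

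\subsection{Objective of this Note}

We address two questions.
\begin{description}
\item[Q1:] Can~\eqref{eq:cond} be derived without the Youla parameterization and without a frequency-domain stability criterion?
\item[Q2:] Can the output-rectifying retrofit controllers be parameterized without realizing an inverse system and without assuming relative degrees?
\end{description}

\section{Characterization of Retrofit Controllers}
\label{sec:cha}

This section answers Q1.
The idea is to label an environment by
\[
\Theta:=\ol{G}(I-G_{wv}\ol{G})^{-1}
\]
and to compare the closed loops for two labels.
Every proper $\Theta$ of the right size labels exactly one environment, namely $\ol{G}=(I+\Theta G_{wv})^{-1}\Theta$.
We call $\Theta$ admissible when that environment is.
Put
\begin{gather*}
G_\Theta:=G_{yu}+G_{yv}\Theta G_{wu},\qquad Q_\Theta:=(I-KG_\Theta)^{-1}K,\\
\Lambda:=\col(I,G_{wv},G_{yv}),\qquad \Pi:=[\,I\ \ G_{wv}\ \ G_{wu}\,],\\
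T(\Theta):=\diag(0,G)+\Lambda\Theta\Pi .
\end{gather*}
The bottom right block of $T(\Theta)$ is $G_\Theta$.
The following standard lemma restates the definitions in these terms.

\begin{lem}\label{lem:loop}
The label $\Theta$ is admissible if and only if $T(\Theta)$ is stable.
In that case $G_\Theta$ is stable, and~\eqref{eq:loop} is internally stable if and only if $Q_\Theta$ is stable.
\end{lem}
\begin{IEEEproof}
Solving~\eqref{eq:loop} with $u$ regarded as an input gives $v-\dl_v=\Theta\Pi\col(\dl_w,\dl_v,u)$, and therefore
\begin{equation}\label{eq:T}
\col(v-\dl_v,\,w-\dl_w,\,y-\dl_y)=T(\Theta)\col(\dl_w,\dl_v,u).
\end{equation}
For $K=0$ we have $u=\dl_u$, which proves the first claim.
Now let $T(\Theta)$ be stable.
Then $y=G_\Theta u+\eta$, where $\eta-\dl_y$ depends stably on $(\dl_w,\dl_v)$, and $u=Ky+\dl_u$ becomes
\[
u=Q_\Theta\eta+(I+Q_\Theta G_\Theta)\dl_u .
\]
If $Q_\Theta$ is stable, then $u$ depends stably on the disturbances, and so do $v,w,y$ by~\eqref{eq:T}.
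Conversely, $Q_\Theta$ is the map from $\dl_y$ to $u$.
\end{IEEEproof}

We can now prove the characterization, with an arbitrary admissible environment as the reference.

\begin{theorem}\label{thm:cha}
Let $\tl{\Theta}$ be admissible, and put $\tl{Q}:=Q_{\tl{\Theta}}$.
Then $K$ is a retrofit controller if and only if $\tl{Q}\in\RH$ and $G_{wu}\tl{Q}G_{yv}=0$.
\end{theorem}
\begin{IEEEproof}
Write $Y:=G_{wu}\tl{Q}G_{yv}$.
For a proper $\Theta=\tl{\Theta}+\Delta$, we have the resolvent identity
\begin{equation}\label{eq:res}
Q_\Theta-\tl{Q}=Q_\Theta(G_\Theta-G_{\tl{\Theta}})\tl{Q}
=Q_\Theta G_{yv}\Delta G_{wu}\tl{Q}.
\end{equation}
To check the first equality, multiply by $I-KG_\Theta$ on the left and by $I-G_{\tl{\Theta}}K$ on the right; both sides become $K(G_\Theta-G_{\tl{\Theta}})K$.
Multiplying~\eqref{eq:res} by $G_{yv}$ on the right gives
\begin{equation}\label{eq:key}
Q_\Theta G_{yv}(I-\Delta Y)=\tl{Q}G_{yv}.
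\end{equation}

\emph{Sufficiency.}
Let $\tl{Q}$ be stable and $Y=0$.
Then $Q_\Theta G_{yv}=\tl{Q}G_{yv}$ by~\eqref{eq:key}, so~\eqref{eq:res} reads
\[
Q_\Theta=\tl{Q}+\tl{Q}(G_\Theta-G_{\tl{\Theta}})\tl{Q}.
\]
For admissible $\Theta$, every matrix on the right is stable.
By Lemma~\ref{lem:loop}, $K$ is a retrofit controller.

\emph{Necessity.}
Let $K$ be a retrofit controller.
Then $\tl{Q}$ is stable by Lemma~\ref{lem:loop}.
Suppose that $Y\neq0$.
Choose a real $\sigma>0$ that is not an eigenvalue of $A$, and a real vector $a$, such that $Y(\sigma)a\neq0$.
The scalar function
\[
\varphi(s):=\det(sI-A)/(s+1)^n
\]
is nonzero at $\sigma$, and both $\varphi$ and $\varphi G$ are stable.
Choose a constant real matrix $Z$ that sends the nonzero vector $\varphi(\sigma)^2Y(\sigma)a$ to $a$, and set $\Delta:=\varphi^2Z$.
Then
\[
T(\Theta)=T(\tl{\Theta})+(\varphi\Lambda)Z(\varphi\Pi)
\]
is stable, so $\Theta$ is admissible and $Q_\Theta$ is stable.
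Thus no factor in~\eqref{eq:key} has a pole at $\sigma$.
Evaluate~\eqref{eq:key} at $\sigma$ and apply it to $a$.
The left side vanishes because $\Delta(\sigma)Y(\sigma)a=a$.
Hence $\tl{Q}(\sigma)G_{yv}(\sigma)a=0$, which gives $Y(\sigma)a=0$, a contradiction.
\end{IEEEproof}

The statement in~\cite{Source} is the case $\tl{\Theta}=U_{\rm r}M_{\rm l}$.
The admissibility of this label, which is taken for granted there, is a textbook fact~\cite[Sec.~4.3]{Francis}.
We verify it to keep the note self-contained.

\begin{cor}[{\cite[Theorem~1]{Source}}]\label{cor:src}
Let Assumption~\ref{assum:ex} hold, and define $\tl{Q}$ by~\eqref{eq:Qsrc} from any doubly coprime factorization of $G_{wv}$.
Then $K$ is a retrofit controller if and only if~\eqref{eq:cond} holds.
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:cha}, it suffices to show that $T(\tl{\Theta})$ is stable for $\tl{\Theta}=U_{\rm r}M_{\rm l}$.
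Write $H:=G_{wv}$, and let $T_2$ be the upper left $2\times2$ block part of $T$.
By~\eqref{eq:bez},
\[
T_2(\tl{\Theta})=
\begin{bmatrix}\tl{\Theta} & \tl{\Theta}H\\ H\tl{\Theta} & H+H\tl{\Theta}H\end{bmatrix}
=\begin{bmatrix}U_{\rm r}M_{\rm l} & U_{\rm r}N_{\rm l}\\ V_{\rm r}M_{\rm l}-I & V_{\rm r}N_{\rm l}\end{bmatrix},
\]
which is stable.
Take an admissible $\Theta$ and put
\[
\Lambda':=\Lambda[\,I+\Theta H\ \ {-\Theta}\,],\qquad
\Pi':=\col(I+H\Theta,\,-\Theta)\,\Pi .
\]
Up to order, signs, and additive constants, these consist of the first two block columns and the first two block rows of $T(\Theta)$, respectively.
So they are stable.
Since $\Lambda'\col(I,H)=\Lambda$ and $[\,I\ H\,]\Pi'=\Pi$, we get
\[
T(\tl{\Theta})=T(\Theta)+\Lambda'\bigl(T_2(\tl{\Theta})-T_2(\Theta)\bigr)\Pi'\in\RH ,
\]
as required.
\end{IEEEproof}

This answers Q1.
The identity~\eqref{eq:key} also explains the constraint.
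It holds for any two proper labels, admissible or not, so $G_{wu}Q_\Theta G_{yv}$ vanishes either for all $\Theta$ or for none.
Taking $\Theta=0$ turns the constraint into $G_{wu}QG_{yv}=0$.
As in the stable case~\cite{Modularity}, it therefore says that $K$ leaves the map from $v$ to $w$ of the isolated subsystem unchanged.

\section{Parameterization of Output-Rectifying Retrofit Controllers}
\label{sec:par}

This section answers Q2.

\subsection{Stability with Output-Rectifying Controllers}

We first justify the name in Definition~\ref{def:out}.

\begin{theorem}[{\cite[Theorem~2]{Source}}]
Every output-rectifying retrofit controller is a retrofit controller.
\end{theorem}
\begin{IEEEproof}
If $KG_{yv}=0$, then $KG_\Theta=KG_{yu}$, so $Q_\Theta=Q$ for every $\Theta$.
Apply Lemma~\ref{lem:loop}.
\end{IEEEproof}

\subsection{Construction of the Rectifier}

The idea is to retain some outputs from which the effect of $v$ on the others can be computed by a proper filter.
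A \emph{partition} of the outputs is a pair $(\ol{P},P)$ such that $\col(\ol{P},P)$ is a permutation matrix.

\begin{defin}
A partition is \emph{regular} if the rows of $\ol{P}G_{yv}$ are linearly independent over the rational functions and
\begin{equation}\label{eq:reg}
PG_{yv}=\hat{G}_{yv}\ol{P}G_{yv}
\end{equation}
for some proper $\hat{G}_{yv}$.
\end{defin}

By independence, \eqref{eq:reg} has no other rational solution.
Given a regular partition, we define the rectifier and the rectified plant by
\begin{equation}\label{eq:Xi}
\Xi:=P-\hat{G}_{yv}\ol{P},\qquad \hat{G}_{yu}:=\Xi G_{yu}.
\end{equation}
In the notation of~\cite{Source}, $\Xi=R[P^{\sf T}\ \ol{P}^{\sf T}]^{\sf T}$ with $R=[\,I\ \ {-\hat{G}_{yv}}\,]$.
The next lemma is the usual pivoting argument over a valuation ring, here the ring of proper rational functions.

\begin{lem}\label{lem:part}
Every $G_{yv}$ has a regular partition.
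\end{lem}
\begin{IEEEproof}
Start with all rows $g_i$ of $G_{yv}$.
While the retained rows satisfy a nontrivial relation $\sum_i\alpha_ig_i=0$, choose a nonzero $\alpha_k$ of largest degree and discard
\[
g_k=-\textstyle\sum_{i\neq k}(\alpha_i/\alpha_k)g_i .
\]
These coefficients are proper.
By substitution, each discarded row remains a proper combination of the retained rows.
When the process stops, let $\ol{P}$ select the retained rows and $P$ the others.
\end{IEEEproof}

\subsection{State-Space Formulas}

This subsection identifies $\hat{G}_{yv}$ and $\hat{G}_{yu}$ with the matrices that~\cite{Source} defines in state space.
Let $c_i$ be the $i$th row of $C$.
The following is the setting of~\cite[Assumption~4]{Source}.

\begin{assum}\label{assum:rel}
We have $m<p$, and there are positive integers $r_1\leq\dots\leq r_m<r_{m+1}\leq\dots\leq r_p$ such that $c_iA^kL=0$ for $0\leq k\leq r_i-2$ and $c_iA^{r_i-1}L\neq0$.
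The $m\times m$ matrix $E:=\col(c_iA^{r_i-1}L)_{i=1}^m$ is nonsingular.
\end{assum}

Let $\ol{P}=[\,I_m\ 0\,]$ and $P=[\,0\ I_{p-m}\,]$.
Define $S$ and the polynomial matrix $J$ as the matrices whose rows, indexed by $1\leq i\leq m$ and $1\leq j\leq r_i$, are
\[
c_iA^{j-1}\quad\text{and}\quad\textstyle\sum_{k=0}^{j-2}s^kc_iA^{j-2-k}B,
\]
respectively.
The matrix $J$ is written $\col(Z_i\hat{D}_i)_{i=1}^m$ in~\cite{Source}.
Put $D_\xi:=\diag\bigl([\,1\ s\ \cdots\ s^{r_i-1}\,]^{\sf T}\bigr)_{i=1}^m$.
The formulas of~\cite{Source} use a nonsingular coordinate change $\col(S,\ol{S})$, with inverse $[\,S\dg\ \ol{S}\dg\,]$, such that
\begin{equation}\label{eq:Sbar}
\ol{S}L=0,\qquad PCS\dg=0.
\end{equation}
The second equality is used in the proof of~\cite[Proposition~5]{Source}.
It is a condition on the choice of $\ol{S}$, so we check that it can be met, by the construction behind the normal form in~\cite{Mueller}.

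\begin{prop}\label{prop:ss}
Under Assumption~\ref{assum:rel}, the partition above is regular, and a coordinate change satisfying~\eqref{eq:Sbar} exists.
For any such coordinate change,
\begin{equation}\label{eq:forms}
\begin{aligned}
\hat{G}_{yv}&=\hat{C}(sI-\hat{A})^{-1}\ol{S}AS\dg D_\xi,\\
\hat{G}_{yu}&=\hat{C}(sI-\hat{A})^{-1}\ol{S}(B-AS\dg J),
\end{aligned}
\end{equation}
where $\hat{A}:=\ol{S}A\ol{S}\dg$ and $\hat{C}:=PC\ol{S}\dg$.
\end{prop}
\begin{IEEEproof}
\emph{Regularity.}
The matrix $F:=\diag(s^{r_i})_{i=1}^m\ol{P}G_{yv}$ tends to $E$ as $s\to\infty$, so it has a proper inverse.
Thus $\ol{P}G_{yv}$ is invertible, and~\eqref{eq:reg} holds with $\hat{G}_{yv}=PG_{yv}F^{-1}\diag(s^{r_i})_{i=1}^m$.
This is proper because $PG_{yv}=O(s^{-r_m-1})$.

\emph{Existence of $\ol{S}$.}
Let $\ell_k$ be the $k$th column of $LE^{-1}$, and let $W$ have the columns $A^{l-1}\ell_k$ for $1\leq k\leq m$ and $1\leq l\leq r_k$.
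Write the rows of $S$ as $c_iA^{r_i-d}$ with $1\leq d\leq r_i$.
The entry $c_iA^{r_i-d+l-1}\ell_k$ of $SW$ is zero for $l<d$, and it is the Kronecker delta $\delta_{ik}$ for $l=d$.
With rows grouped by $d$ and columns by $l$, the matrix $SW$ is therefore block triangular with identity blocks on the diagonal.
Hence $\mathbb{R}^n=\ker S\oplus\im W$.
Take $\ol{S}$ of full row rank with kernel $\im W$.
Then $\col(S,\ol{S})$ is nonsingular and $\im S\dg=\im W$.
Now~\eqref{eq:Sbar} follows from $\im L\subset\im W$ and $PCW=0$, where the latter holds because $r_m<r_{m+1}$.

\emph{Formulas.}
Take Laplace transforms in~\eqref{eq:ss} with zero initial state.
The first $r_i-1$ derivatives of $y_i$ do not involve $v$, which gives $D_\xi\ol{P}y=Sx+Ju$.
For $z:=\ol{S}x$, the conditions~\eqref{eq:Sbar} give $Py=\hat{C}z$ and
\begin{align*}
(sI-\hat{A})z&=\ol{S}AS\dg Sx+\ol{S}Bu\\
&=\ol{S}AS\dg D_\xi\ol{P}y+\ol{S}(B-AS\dg J)u .
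\end{align*}
Thus $Py=X_1\ol{P}y+X_2u$, where $X_1$ and $X_2$ are the right sides of~\eqref{eq:forms}.
Setting $u=0$ shows that $X_1$ solves~\eqref{eq:reg}, so $X_1=\hat{G}_{yv}$.
Setting $v=0$ then shows that $X_2=\Xi G_{yu}$.
\end{IEEEproof}

\subsection{Explicit Parameterization}

We arrive at the second main theorem.

\begin{theorem}\label{thm:par}
Fix a regular partition, which exists by Lemma~\ref{lem:part}, and define $\hat{G}_{yv},\Xi,\hat{G}_{yu}$ by~\eqref{eq:reg} and~\eqref{eq:Xi}.
Then $K\in\RP$ is an output-rectifying retrofit controller if and only if $K=\hat{K}\Xi$ for some $\hat{K}\in\RP$ such that
\[
\hat{Q}:=(I-\hat{K}\hat{G}_{yu})^{-1}\hat{K}\in\RH,\qquad \hat{Q}\hat{G}_{yv}\in\RH .
\]
\end{theorem}
\begin{IEEEproof}
Split the columns of $K$ uniquely as $K=\hat{K}P+K'\ol{P}$, where $\hat{K}$ and $K'$ are proper.
By~\eqref{eq:reg},
\[
KG_{yv}=(\hat{K}\hat{G}_{yv}+K')\ol{P}G_{yv}.
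\]
The rows of $\ol{P}G_{yv}$ are independent, so this vanishes if and only if $K'=-\hat{K}\hat{G}_{yv}$, that is, $K=\hat{K}\Xi$.
In that case
\[
Q=(I-\hat{K}\Xi G_{yu})^{-1}\hat{K}\Xi=\hat{Q}P-\hat{Q}\hat{G}_{yv}\ol{P}.
\]
The columns of $Q$ are thus those of $\hat{Q}$ and $-\hat{Q}\hat{G}_{yv}$, and $Q$ is stable exactly when both are.
\end{IEEEproof}

Under Assumption~\ref{assum:rel}, inserting the partition and the formulas of Proposition~\ref{prop:ss} into Theorem~\ref{thm:par} gives~\cite[Theorem~3]{Source}.
Theorem~\ref{thm:par} itself needs neither that assumption nor left invertibility of $G_{yv}$, which answers Q2.

\section{Conclusion}
\label{sec:conc}

For a strictly proper subsystem with at least one admissible environment, both directions of the characterization of retrofit controllers follow from the resolvent identity~\eqref{eq:res}.
The parameterization of the output-rectifying ones follows by eliminating a block of columns, with relative degrees entering only in its state-space form.
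An unconstrained parameterization of all retrofit controllers is not addressed here.

\end{document}
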